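# Learning the Optimal Online Policy for Speed Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online speed scaling with deadlines when jobs are drawn from an unknown distribution. Learning-augmented algorithms for this problem are near-optimal when their predictions are nearly exact, but exact predictions do not exist when arrivals are random. We instead compete with the best online policy that knows the distribution. We show that $\mathrm{poly}(1/\varepsilon)$ rounds of job speed predictions give a $(1+\varepsilon)$-approximation to this policy, and that a single sampled continuation of the input is a good enough prediction. The guarantee is multiplicative and needs no bound on the horizon, workloads, window lengths, or tails. For independent, non-identical arrivals, $\mathrm{poly}(1/\varepsilon)$ past days of data therefore suffice. For power exponent $\alpha\ge2$, the number of days needed is $\varepsilon^{-\Theta(\alpha)}$. For arbitrarily correlated arrivals given by a simulator, we obtain a polynomial-time approximation scheme. In contrast, even the exact conditional distribution of all future jobs is not a sufficient prediction.

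## 1 Introduction

In speed scaling, a machine running at speed $s$ draws power $s^\alpha$, and the goal is to finish every job by its deadline with minimum energy [15]. When jobs arrive online, the worst-case competitive ratio is exponential in $\alpha$ [5]. This has motivated algorithms that use predictions of the input [4, 1, 3]. Balkanski, Li, Stein, and Zhu [2] proposed predicting speeds instead, and letting the predictions arrive over time. They obtain $(1+\varepsilon)$-consistency and constant robustness. They also show that a fixed speed profile can be PAC-learned, for bounded speeds and a Lipschitz loss, from a number of samples linear in the number of time steps.

These results do not say how close to optimal a scheduler can get from data. Random arrivals cannot be predicted exactly, and the best a scheduler can do is to match the optimal *online* policy for their distribution. That policy solves a dynamic program whose state records the unfinished work for every deadline. This paper shows that it can nevertheless be approximated from an amount of data that depends only on the desired accuracy. There are three obstacles.

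**Rare events.** An event that appears in no sample can account for most of the expected energy. The optimal cost itself cannot be estimated from any bounded number of samples.

**Many scales.** Jobs with very different sizes and window lengths share the machine, and any number of them can overlap.

**Hard deadlines.** Every job must finish with certainty. A standard tool is to shorten each window slightly, which barely changes the offline optimum [4, 1]. This is not true of the online optimum: Section 2 gives an example where removing an $e^{-\Theta(1/\sqrt\varepsilon)}$ fraction of one window costs a factor $1+\varepsilon$.

Our main contributions are:

1. **A structure theorem.** For every distribution, some near-optimal policy is a *deferral plan* of small norm (Theorem 3.4). Deferral plans always meet all deadlines, and their energy is convex with subgradients controlled by the energy itself.
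2. **An algorithm** that turns $\mathrm{poly}(1/\varepsilon)$ rounds of job speed predictions into a $(1+\varepsilon)$-optimal policy (Theorem 4.3). It needs only $\mathrm{poly}(1/\varepsilon)$ past days for independent arrivals (Theorem 5.1), and it is a polynomial-time approximation scheme for all arrival processes (Theorem 5.2).
3. **Lower bounds** of $\Omega(\varepsilon^{1-\alpha})$ days and $\Omega(\log(1/\varepsilon))$ rounds (Theorems 5.3 and 5.4).

To our knowledge, neither an approximation scheme nor a sample bound depending only on $\varepsilon$ was known, even for i.i.d. arrivals. Our exponents are large, and our worst-case robustness is $e^{O(1/\varepsilon^2)}$, compared with $O(\varepsilon^{-\alpha})$ in [2].

**Additional discussion of related work.** Gaujal, Girault, and Plassart [10] compute the optimal policy for known job statistics with a Markov decision process whose size is exponential in the longest window.

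The closest techniques are those of Cetin, Chen, and Goldberg [8] and Zhang and Jaillet [16]. They run a stochastic gradient method over all histories and evaluate it lazily with a simulator, and we use this idea. Their error is an additive $\varepsilon T$ over $T$ steps, for normalized sparse packing problems [8] or for bounded per-stage domains and Lipschitz constants [16]. Their time per decision is independent of $T$, whereas ours is polynomial in $T$. Speed scaling does not satisfy their boundedness assumptions. Theorem 3.4 takes the place of these assumptions and makes the error multiplicative.

Horizon-free sample bounds are also known for posted pricing of a single item [13], where the optimal policy is a sequence of thresholds.

## 2 Preliminaries

Time is divided into slots $[t,t+1)$ for $t=0,\dots,T-1$. A job $j$ has work $w_j>0$, an integer release date $r_j$, and an integer deadline $d_j\in(r_j,T]$. Preemption and processor sharing are free. We write
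$$D_j=d_j-r_j,\qquad \rho_j=w_j/D_j,\qquad J_t=\{j:r_j\le t<d_j\},\qquad a(t)=\sum_{j\in J_t}\rho_j .$$
A speed function $s$ has $\mathrm{cost}(s)=\|s\|^\alpha$, where $\|\cdot\|$ is the $L_\alpha$ norm. It is *feasible* if its capacity can be allocated so that all deadlines are met. In that case earliest-deadline-first (EDF) meets them [15]. The exponent $\alpha>1$ is fixed, $\alpha'=\alpha/(\alpha-1)$, and hidden constants depend only on $\alpha$.

A **day** is a sequence $\xi=(\xi_0,\dots,\xi_{T-1})$ drawn from a distribution $\mathcal D$ with countable support. The entry $\xi_t$ is revealed at time $t$. It lists the finitely many jobs released at $t$ and may contain arbitrary side information.

**Definition 2.1.** A *policy* chooses the speed in slot $t$ as a function of $\xi_{\le t}$ and is feasible on every day in the support. We let $\mathrm{ON}(\mathcal D)$ be the minimum expected cost of a policy, and we assume it is finite.

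The minimum is attained because the policies of finite cost form a closed convex subset of an $L_\alpha$ space. By convexity, neither randomizing nor changing speed within a slot helps. Throughout, $y$ denotes an optimal policy. An algorithm is *$B$-robust* if its cost is at most $B$ times the offline optimum for every instance and all predictions.

**Example.** Let $\alpha=2$ and let $b$ be a multiple of 4. Split time into phases $i=0,\dots,b$ of length $2^{b-i}$. A surge lasts through phases $0,\dots,I-1$, where $\Pr[I>i]=2^{-i}(1-i/b)$. During the surge, each slot of phase $i$ brings a one-slot job of work $2^i$. One long job of work $2^b/(4b)$ spans the horizon. Requiring it to finish by the end of phase $b/4$ removes less than a $2^{-b/4}$ fraction of its window, yet raises the optimal cost by a factor $1+\Omega(1/b^2)$ (Appendix A.1).

**Two standard bounds.** Let $Mf(t)$ be the supremum of the averages of $f\ge0$ over intervals starting at $t$. For both functions and sequences, the Hardy–Littlewood inequality [11] states that
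$$\|Mf\|_{\alpha'}\le\alpha\|f\|_{\alpha'}.\tag{1}$$
Its use in speed scaling goes back to [5]. It implies a form of the classical bound on the Average Rate schedule [15] (Appendix A.1):
$$\|a\|\le2\alpha\|s\|\quad\text{for every feasible }s.\tag{2}$$

Table 1: What is needed to achieve expected cost $(1+\varepsilon)\mathrm{ON}(\mathcal D)$, for $\alpha\ge2$.

| Access to $\mathcal D$ | Arrivals | Sufficient | Necessary |
|---|---|---|---|
| Past days | Independent slots | $O(\varepsilon^{2-6\alpha})$ days | $\Omega(\varepsilon^{1-\alpha})$ days |
| Conditional means | Arbitrary | $O(\varepsilon^{2-6\alpha})$ rounds | $\Omega(\log\frac1\varepsilon)$ rounds |
| Simulator | Arbitrary | Polynomial time for fixed $\varepsilon$ | — |

## 3 Deferral Plans

This section defines a class of policies and shows that it contains a near-optimal one. Missing proofs are in Appendix A. Fix $\delta\in(0,1)$, let $\beta=\min\{1,\alpha-1\}$, and set
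$$\Lambda=\frac{8\alpha}{\delta^2},\qquad N=1+\Big(\frac{\alpha^2}{\delta^{1+\beta}}\Big)^{1/\beta},\qquad K=2Ne^\Lambda,\qquad H=\frac{11\alpha N}{\delta},\qquad \gamma=\frac\delta H .$$

**The plans.** In slot $t$, each job $j\in J_t$ offers the fraction $\lambda_j(t)=\min\{1,N/(d_j-t)\}$ of its remaining work for processing. A *deferral plan* $c$ specifies an amount $c_j(t)\in[0,U_j(t)]$ to put back. Here $U_j(t)=K\rho_j$, except that $U_j(d_j-1)=0$. Formally, let $P_j(r_j)=w_j$ and
$$P_j(t+1)=(1-\lambda_j(t))P_j(t)+c_j(t),\qquad s^c_j(t)=\big(\lambda_j(t)P_j(t)-c_j(t)\big)^+ .$$
The machine speed of the plan is
$$s^c(t)=\sum_{j\in J_t}\big(s^c_j(t)+\gamma c_j(t)\big).$$
The toll $\gamma c_j(t)$ ensures that a cheap plan cannot defer too much.

**Lemma 3.1.** *For every instance and every plan $c$, the speed $s^c$ is feasible and $s^c\le(N+1)Ka$.*

**Analysis of the optimal policy.** If a schedule has $R_j(t)$ work left on $j\in J_t$ at a real time $t$, we call $q_j(t)=R_j(t)/(d_j-t)$ the *urgency* of $j$. The total urgency is $Q(t)=\sum_{j\in J_t}q_j(t)$.

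To be a small deferral plan, a schedule needs small total urgency, and it must never run a job faster than $N$ times its urgency. An optimal policy need not have either property. For example, it can finish a stream of tiny jobs just before their deadlines. A slight speedup gives the first property.

**Lemma 3.2.** *Let $L=2/\delta$. On every day in the support, the total urgency of EDF at speed $(1+\delta)y$ satisfies*
$$Q(t)\le2\ln L\cdot y(t)+(L+1)\,a(t)\quad\text{for all }t.$$

For the second property, we let jobs fall behind this schedule and control the total lag with a potential function.

**Lemma 3.3.** *There is an online schedule, with speed $s^\star$ and urgencies $q^\star_j$, that on every day in the support meets all deadlines, runs each job $j$ at rate at most $Nq^\star_j$, and satisfies*
$$\|s^\star\|\le(1+5\delta)\|y\|,\qquad \|Q^\star\|\le\frac{11\alpha}{\delta}\|y\|,\qquad q^\star_j\le2e^\Lambda\rho_j .$$

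Reading off this schedule at integer times gives the structure theorem.

**Theorem 3.4.** *There is a plan $c^\star$, with $c^\star(t)$ a function of $\xi_{\le t}$, such that on every day in the support*
$$\|s^{c^\star}\|\le(1+6\delta)\|y\|\qquad\text{and}\qquad\|C^\star\|\le H\|y\|,\quad\text{where }C^\star(t)=\sum_{j\in J_t}c^\star_j(t).$$

The cap $K$ is exponentially large, which lets a plan handle the example in Section 2. The number of rounds below depends only on $\ln K$.

## 4 The Learning Algorithm

This section gives an algorithm that competes with $c^\star$. Missing proofs are in Appendix B.

**The predictions.** Fix a day and a plan $c$. The *price* of job $j$ in slot $t$ is
$$\pi_j(t)=s^c(t)^{\alpha-1}\,\mathbf 1[s^c_j(t)>0].$$
Of the work deferred in slot $t$, the fraction next offered in slot $u$ is
$$\kappa_j(t,u)=\lambda_j(u)\prod_{t<v<u}(1-\lambda_j(v)).$$
The quantity to be predicted at time $t$ is the *label*
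$$\ell_j(t)=\sum_{t<u<d_j}\kappa_j(t,u)\,\pi_j(u).$$
It averages the $(\alpha-1)$-th power of the speed at which $j$ runs when its deferred work comes back. Thus it is a job speed prediction in the spirit of [2], except that it is refreshed in every slot and refers to the current plan. We write $|\cdot|_\infty$ and $\langle\cdot,\cdot\rangle$ for the maximum norm and inner product on $\mathbb R^{J_t}$.

**Lemma 4.1.** *Let $g_j(t)=\ell_j(t)-\pi_j(t)+\gamma s^c(t)^{\alpha-1}$. For every plan $c'$,*
$$\mathrm{cost}(s^c)-\mathrm{cost}(s^{c'})\le\alpha\sum_t\langle g(t),c(t)-c'(t)\rangle .$$
*Moreover, $\sum_t|\ell(t)|_\infty^{\alpha'}\le\alpha^{\alpha'}\mathrm{cost}(s^c)$.*

The second bound is why rare events are harmless: the only moment of the labels that we need is bounded by the energy.

**The algorithm.** The algorithm builds $m$ plans $c^1,\dots,c^m$ and runs at their average speed. We write $s^k,\pi^k,\ell^k,g^k$ for the quantities of plan $c^k$. Let $\bar\alpha=\max\{\alpha,2\}$ and
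$$p=\max\{\ln K,\alpha'\},\qquad m=\big\lceil p^{\bar\alpha-1}\gamma^{-\bar\alpha}\big\rceil,\qquad\eta=\frac{H^\alpha}{\delta m}.$$
For $\theta\in\mathbb R^{J_t}$, define
$$|\theta|_p=\Big(\sum_{j\in J_t}\frac{\rho_j}{a(t)}|\theta_j|^p\Big)^{1/p},\qquad\Psi(\theta)=|\theta^+|_p^{\alpha'}.$$

**Algorithm 1** (slot $t$; idle if $J_t=\emptyset$)

1. Initialize $\theta\leftarrow0$.
2. For $k=1,\dots,m$:
   - Let $\tilde c^k=(1+1/m)^{-k}\nabla\Psi(\theta)$ and $c^k_j(t)=\min\{\tilde c^k_j,U_j(t)\}$.
   - Compute $s^k(t)$ and $\pi^k(t)$ from $c^k(0),\dots,c^k(t)$.
   - Receive a prediction $\hat\ell^k(t)$ of $\ell^k(t)$. Let $\hat g^k_j(t)=\hat\ell^k_j(t)-\pi^k_j(t)+\gamma s^k(t)^{\alpha-1}$.
   - For each $j\in J_t$, set $\theta_j\leftarrow\theta_j-\eta\,\hat g^k_j(t)$, unless both $\tilde c^k_j>U_j(t)$ and $\hat g^k_j(t)<0$.
3. Run EDF at speed $\frac1m\sum_ks^k(t)$.

The whole plan $c^k$ depends only on predictions from rounds before $k$, so the labels $\ell^k$ are well defined.

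**Analysis of Algorithm 1.** The inner loop is mirror descent [14] with a polynomial potential [7]. The clipping rule is a variant of the reduction in [9].

**Lemma 4.2.** *In every slot $t$, for arbitrary predictions,*
$$\frac1m\sum_{k}\langle\hat g^k(t),c^k(t)-c^\star(t)\rangle\le O(\delta)\left(\Big(\frac{a(t)+C^\star(t)}{H}\Big)^\alpha+\frac1m\sum_k|\hat g^k(t)|_\infty^{\alpha'}\right).$$

We now define the prediction error. Round $k$ may use a random seed $\zeta_k$, such as a training set. The seeds are independent of each other and of $\xi$, and $\hat\ell^k(t)$ is a function of $(\xi_{\le t},\zeta_{\le k})$. Write
$$\hat\ell^k(t)=\tilde\ell^k(t)+\Delta^k(t),$$
where $\tilde\ell^k(t)$ is either the mean of, or a single sample from, the conditional distribution of $\ell^k(t)$ given $(\xi_{\le t},\zeta_{<k})$. The error is
$$\mathrm{err}=\frac1m\sum_k\mathbb E\sum_t|\Delta^k(t)|_\infty^{\alpha'}.$$
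This error can be zero however unpredictable the arrivals are.

**Theorem 4.3.** *Let $\varepsilon\in(0,1)$, and let $\delta$ be a sufficiently small constant multiple of $\varepsilon$. Then $m=O(\varepsilon^{2-6\alpha})$ for $\alpha\ge2$, and $m=O(\varepsilon^{-6-2\alpha'})$ for $1<\alpha<2$. For every distribution $\mathcal D$, Algorithm 1 has expected cost at most*
$$(1+\varepsilon)\,\mathrm{ON}(\mathcal D)+\mathrm{poly}(1/\varepsilon)\cdot\mathrm{err}.$$
*For every instance and arbitrary predictions, it meets all deadlines and is $e^{O(1/\varepsilon^2)}$-robust.*

In particular, the predictors can be trained by $m$ successive regressions. Replaying plan $c^k$ on recorded days produces the labels for round $k$. Since arrivals do not depend on the scheduler, these examples have the distribution that appears in $\mathrm{err}$.

## 5 Learnability of the Optimal Policy

This section gives two ways to achieve $\mathrm{err}=0$, followed by lower bounds. Missing proofs are in Appendix C.

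**Past days.** Suppose $\xi_0,\dots,\xi_{T-1}$ are independent. They need not be identically distributed, and jobs released in the same slot may be correlated. This includes Poisson arrivals whose rates and job types vary through the day.

**Theorem 5.1.** *For independent slots, $m=\mathrm{poly}(1/\varepsilon)$ i.i.d. days from $\mathcal D$ suffice to achieve expected cost at most $(1+\varepsilon)\mathrm{ON}(\mathcal D)$. The expectation includes the sample, and $m$ is as in Theorem 4.3.*

*Proof.* Let $\zeta_k$ be the $k$-th past day. At time $t$, form the day that agrees with $\xi$ through slot $t$ and with $\zeta_k$ afterwards. Let $\hat\ell^k(t)$ be the label of plan $c^k$ at time $t$ on this day. By independence, it is a sample from the conditional distribution of $\ell^k(t)$ given $(\xi_{\le t},\zeta_{<k})$. Theorem 4.3 requires no independence between the predictions for different histories, so one past day serves all of round $k$, and $\mathrm{err}=0$. ∎

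**Simulators.** A simulator takes a history $\xi_{\le t}$ and returns a day drawn from $\mathcal D$ conditioned on that history.

**Theorem 5.2.** *For every distribution $\mathcal D$ with at most $n$ jobs per day, expected cost at most $(1+\varepsilon)\mathrm{ON}(\mathcal D)$ can be achieved with $T^{O(m)}$ simulator calls and $nT^{O(m)}$ real arithmetic operations, including powers.*

**Lower bounds.** The exponent in Theorem 5.1 must grow linearly with $\alpha$.

**Theorem 5.3.** *For small $\varepsilon$, any algorithm with the guarantee of Theorem 5.1 needs $\Omega(\varepsilon^{1-\alpha})$ days, even when $T=2$.*

Finally, we compare with predictions of the input. Let $Z^0_t$ be the set of jobs released by time $t$. Let $Z^{k+1}_t$ be the conditional distribution of the whole sequence $(Z^k_u)_u$ given $\xi_{\le t}$. A policy has *depth $k$* if its speed in slot $t$ is a function of $Z^k_t$.

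Depth $k$ covers $k$ rounds of exact regression with any labels computed from the jobs and earlier predictions. In particular, Algorithm 1 with conditional means has depth $m$. The hierarchy is that of Hoover and Keisler [12], and it is known to be strict for optimal stopping [6].

**Theorem 5.4.** *For every $k\ge1$, there is a distribution $\mathcal D$ on which every policy of depth $k$ has expected cost at least $(1+\Omega(16^{-k}/k))\,\mathrm{ON}(\mathcal D)$.*

Exact job predictions carry strictly more information than exact speed predictions [2]. The case $k=1$ shows that this fails under uncertainty. The exact conditional distribution of the input, refreshed in every slot, loses a constant factor, while the single number $y(t)$ loses nothing. The reason is that the right speed depends on *when* the uncertainty will be resolved.

## A Additional Preliminaries and Missing Proofs from Section 3

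### A.1 Details for the preliminaries

**The example.** Let $w=2^b/(4b)$. The surge alone has expected cost
$$\sum_i\Pr[I>i]\,4^i2^{b-i}=2^b(b+1)/2.$$
Running the long job uniformly in phase $I$ adds at most $\sum_{i=1}^b2^{1-i}w^2/2^{b-i}=w/2$.

Now suppose a policy always finishes the long job by the end of phase $b/4$. Let $x_i$ be its work on that job in phase $i$ when $I>i$. Then $\sum_{i\le b/4}x_i=w$, and the added cost is at least $\sum_{i\le b/4}\Pr[I>i]\,2^{i+1}x_i\ge3w/2$. The gap $w$ is an $\Omega(1/b^2)$ fraction of the optimum.

**Inequality (2).** Let $f=a^{\alpha-1}$, and let $M^-$ be the mirror image of $M$. The average of $f$ over a window is at most $Mf(t)+M^-f(t)$ for every interior point $t$. Since $s$ performs $w_j$ work inside the window of each job $j$, Hölder's inequality and (1) give
$$\|a\|^\alpha=\sum_j\frac{w_j}{D_j}\int_{r_j}^{d_j}f\le\int s\,(Mf+M^-f)\le2\alpha\|s\|\,\|a\|^{\alpha-1}.$$

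### A.2 Proof of Lemma 3.1

In the last slot of $j$ we have $\lambda_j=1$ and $c_j=0$, so $P_j(d_j)=0$. Since $s^c_j(t)=(P_j(t)-P_j(t+1))^+$, we get $\sum_ts^c_j(t)\ge w_j$.

Next, $P_j(t)\le K\rho_j(d_j-t)$ by induction. This holds at $t=r_j$. If $h=d_j-t\ge2$, then $N\ge2$ gives
$$P_j(t+1)\le K\rho_j(h-N)^++K\rho_j\le K\rho_j(h-1).$$
Hence $s^c_j(t)\le NK\rho_j$. Also $\gamma c_j(t)\le K\rho_j$, and summing over $j$ completes the proof. ∎

### A.3 Proof of Lemma 3.2

Consider EDF at speed $s$, idling when no job is pending. Let $R^s(t,d)$ be its remaining work at time $t$ on jobs with $r_j\le t$ and $d_j\le d$. We first show that $y$ is never slower than the Optimal Available rule [15] applied to its own backlog.

**Lemma A.1.** *For all real $t\in[0,T)$ and $d>t$, we have $R^y(t,d)\le(d-t)y(t)$.*

*Proof.* It suffices to consider integer $d\le T$. First let $t$ be an integer, and suppose that $\vartheta=R^y(t,d)/(d-t)>y(t)$ after some history. Call the jobs counted in $R^y(t,d)$ *old*.

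On every continuation, some slot among $t+1,\dots,d-1$ performs at least $\vartheta$ old work. Let $\tau$ be the first such slot. Raise $y(t)$ and lower $y(\tau)$ by $(\vartheta-y(t))/2$.

The result is online, because whether $\tau=u$ is known at time $u$. It is feasible, because this much old work can move from slot $\tau$ to slot $t$. It is strictly cheaper by strict convexity, because $y(\tau)\ge\vartheta$. This contradicts optimality.

For $t'\in(t,t+1)$ there are no new arrivals, so
$$R^y(t',d)=\big(R^y(t,d)-(t'-t)y(t)\big)^+\le(d-t')y(t').\qquad∎$$

Let $z=(1+\delta)y$, and extend $y$, $R^y$, and $R^z$ by zero to negative times. Fix a real time $t$. For $h>0$, define
$$\mu(h)=\inf_{[t-h,t]}y,\qquad Y(h)=\sum\{w_j:\ j\in J_t,\ t-r_j<Lh,\ d_j-t\le h\}.$$
Take any $t'\in[t-h,t]$. By Lemma A.1, jobs released by $t'$ contribute at most $R^y(t',t+h)\le2h\,y(t')$ to $R^y(t,t+h)$. Later jobs contribute at most $Y(h)$. Therefore
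$$R^y(t,t+h)\le2h\mu(h)+Y(h).\tag{3}$$
We claim that
$$R^z(t,t+h)\le2h\big(\mu(h)-\mu(Lh)\big)+Y(h).\tag{4}$$

If $R^z(t',t+h)=0$ for some $t'\in[t-Lh,t]$, then $R^z(t,t+h)\le Y(h)$. This implies (4) because $\mu$ is nonincreasing.

Otherwise, throughout $[t-Lh,t]$, all of the speed $z$ goes to jobs due by $t+h$. Under EDF these jobs form a work-conserving queue, so $R^z(t-Lh,t+h)\le R^y(t-Lh,t+h)$. It follows that
$$R^z(t,t+h)\le R^y(t,t+h)-\delta\int_{t-Lh}^ty\le R^y(t,t+h)-2h\mu(Lh),$$
and (3) gives (4).

The total urgency equals $\int_0^\infty R^z(t,t+h)\,h^{-2}\,dh$. We integrate the two terms of (4) separately. Since $0\le\mu\le y(t)$, for all $0<h_0<h_1$,
$$\int_{h_0}^{h_1}\frac{\mu(h)-\mu(Lh)}h\,dh=\int_{h_0}^{Lh_0}\frac{\mu(h)}h\,dh-\int_{h_1}^{Lh_1}\frac{\mu(h)}h\,dh\le y(t)\ln L .$$
Finally,
$$\int_0^\infty\frac{Y(h)}{h^2}\,dh=\sum_{j\in J_t}\frac{w_j}{\max\{(t-r_j)/L,\ d_j-t\}}\le(L+1)\,a(t).\qquad∎$$

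### A.4 Proof of Lemma 3.3

Let $R^z_j$, $q^z_j$, and $Q^z$ refer to EDF at speed $z=(1+\delta)y$. Lemma 3.2 and (2) give $\|Q^z\|\le(8\alpha/\delta)\|y\|$. We modify this schedule twice. Both modifications are online, so their behavior throughout slot $t$ is determined by $\xi_{\le t}$.

**Step 1: a logarithmic cutoff.** Let
$$\psi_j(t)=\Big(1-\frac1\Lambda\ln\frac{D_j}{d_j-t}\Big)^+,$$
and consider the schedule whose remaining work on $j$ is $\psi_jR^z_j$. Its rate $x_j=-(\psi_jR^z_j)'$ is nonnegative and exceeds the rate of $j$ under $z$ by at most $q^z_j/\Lambda$. So its speed $x=\sum_jx_j$ satisfies
$$\|x\|\le\|z\|+\|Q^z\|/\Lambda\le(1+2\delta)\|y\|.$$
It finishes $j$ by time $d_j-e^{-\Lambda}D_j$. Its urgencies therefore satisfy $q^x_j\le\min\{q^z_j,\,e^\Lambda\rho_j\}$.

**Step 2: capping the rates.** Order jobs by deadline, with a fixed tie-breaking rule, and write $\prec$ for this order. Define $v_j$ on $[r_j,d_j)$ by $v_j(r_j)=0$ and
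$$(d_j-t)\,\dot v_j=x_j-b_j,\qquad b_j=\min\Big\{(N-1)v_j,\ \Big(x-(N-1)\sum_{i\in J_t,\,i\prec j}v_i\Big)^+\Big\}.$$
These equations can be solved uniquely in the order $\prec$, since each is Lipschitz in $v_j$ away from $d_j$. As $b_j\le(N-1)v_j$, we have $v_j\ge0$, and hence $b_j\ge0$. Thus
$$v_j(t)\le\int\frac{x_j(u)}{d_j-u}\,du\le e^\Lambda\rho_j .$$
Let $V=\sum_{j\in J_t}v_j$, and note that $\sum_jb_j=\min\{x,(N-1)V\}$.

The final schedule runs $j$ at rate $v_j+b_j$. Since
$$\frac d{dt}\big[(d_j-t)v_j\big]=x_j-(v_j+b_j),$$
it lags behind the schedule of Step 1 by exactly $(d_j-t)v_j$ work on $j$. The lag vanishes at $d_j$, so all deadlines are met. Moreover, $q^\star_j=q^x_j+v_j\le2e^\Lambda\rho_j$, and the rate of $j$ is at most $Nv_j\le Nq^\star_j$.

Since $s^\star\le x+V$ and $Q^\star\le Q^z+V$, both norm bounds in the lemma follow from
$$\|V\|\le\delta\|x\|.\tag{5}$$

To prove (5), define
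$$\phi_t(u)=\sum_{j\in J_t,\ d_j>u}v_j(t),\qquad\Phi(t)=\int_t^\infty\phi_t(u)^\alpha\,du .$$
The potential $\Phi$ is continuous at releases and deadlines, and $\Phi(0)=\Phi(T)=0$. Between them it is absolutely continuous, with
$$\dot\Phi=-V^\alpha+\sum_{j\in J_t}\chi_j(x_j-b_j),$$
where $\chi_j\in[0,\alpha V^{\alpha-1}]$ is the average of $\alpha\phi_t^{\alpha-1}$ over $[t,d_j]$.

Let $o=x/(N-1)$. We claim that
$$\sum_j\chi_j(x_j-b_j)\le\alpha x\Big(V^{\alpha-1}-\big((V-o)^+\big)^{\alpha-1}\Big).\tag{6}$$
If $o>V$, this follows by dropping the terms $b_j$. If $o\le V$, then $\sum_jb_j=x$. In that case, every job with $b_j>0$ has $\sum_{i\prec j}v_i<o$. Hence $\phi_t\ge V-o$ on $[t,d_j)$ and $\chi_j\ge\alpha(V-o)^{\alpha-1}$, which proves (6).

The parenthesis in (6) is at most $\alpha\,o^\beta V^{\alpha-1-\beta}$. This is the mean value theorem for $\alpha\ge2$ and subadditivity for $\alpha<2$. Integrating $\dot\Phi$ and applying Hölder's inequality gives
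$$\|V\|^\alpha\le\frac{\alpha^2}{(N-1)^\beta}\int x^{1+\beta}V^{\alpha-1-\beta}\le\delta^{1+\beta}\|x\|^{1+\beta}\|V\|^{\alpha-1-\beta},$$
which implies (5). ∎

### A.5 Proof of Theorem 3.4

Let $R^\star_j$ be the remaining work in the schedule of Lemma 3.3. For integer $t$, set
$$c^\star_j(t)=R^\star_j(t+1)-(1-\lambda_j(t))R^\star_j(t).$$
This is a function of $\xi_{\le t}$, and it is zero in the last slot of $j$.

The rate bound says that $R^\star_j(u)/(d_j-u)^N$ is nondecreasing. So, by Bernoulli's inequality,
$$R^\star_j(t+1)\ge\Big(1-\frac1{d_j-t}\Big)^NR^\star_j(t)\ge(1-\lambda_j(t))R^\star_j(t),$$
and $c^\star_j(t)\ge0$. Since $R^\star_j$ is nonincreasing, every $u\in[t,t+1)$ satisfies
$$c^\star_j(t)\le\lambda_j(t)R^\star_j(t+1)\le Nq^\star_j(u)\le K\rho_j .$$
Hence $c^\star$ is a plan, and $\|C^\star\|\le N\|Q^\star\|\le H\|y\|$.

For this plan, $P_j=R^\star_j$ at integer times. So $\sum_js^{c^\star}_j(t)$ is the average of $s^\star$ over slot $t$. By Jensen's inequality,
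$$\|s^{c^\star}\|\le\|s^\star\|+\gamma\|C^\star\|\le(1+6\delta)\|y\|.\qquad∎$$

## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.1

The expression $\lambda_j(u)P_j(u)-c_j(u)$ is affine in the plan. Its coefficient on $c_j(t)$ is $\kappa_j(t,u)$ for $t<u$ and $-1$ for $t=u$. With $h=c'-c$, convexity of the positive part gives
$$s^{c'}_j(u)-s^c_j(u)\ge\mathbf 1[s^c_j(u)>0]\Big(\sum_{t<u}\kappa_j(t,u)h_j(t)-h_j(u)\Big).$$
Convexity of the power function gives
$$\mathrm{cost}(s^{c'})-\mathrm{cost}(s^c)\ge\alpha\sum_us^c(u)^{\alpha-1}\big(s^{c'}(u)-s^c(u)\big).$$
Substituting the first inequality into the second and adding the toll terms proves the first claim.

The weights $\kappa_j(t,\cdot)$ sum to at most one. They are also nonincreasing. Indeed, if $d_j-u\le N$, then all weights after $u$ vanish. Otherwise,
$$\frac{\kappa_j(t,u+1)}{\kappa_j(t,u)}=\frac{\lambda_j(u+1)(1-\lambda_j(u))}{\lambda_j(u)}\le\frac{d_j-u-N}{d_j-u-1}\le1.$$
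So $\ell_j(t)$ is a nonnegative combination, of total weight at most one, of averages of $\pi_j$ over intervals starting at $t+1$. Therefore $|\ell(t)|_\infty\le Mf(t+1)$ for the sequence $f=(s^c)^{\alpha-1}$. The second claim follows from (1). ∎

### B.2 Proof of Lemma 4.2

Fix a slot and omit it from the notation. Let $\nu_j=\rho_j/a$ and $\sigma=\max\{1,\alpha'/2\}$. Note that $p>2$ and $|h|_p\le|h|_\infty$.

**Smoothness of the potential.** We show that for all $\theta$ and $h$,
$$\Psi(\theta+h)\le\Big(1+\frac1m\Big)\Psi(\theta)+\langle\nabla\Psi(\theta),h\rangle+G|h|_p^{\alpha'},\qquad G=O(p^\sigma m^{\sigma-1}).\tag{7}$$
Let $A=|\theta^+|_p$ and $b=|h|_p>0$. Let $\mathcal R=\Psi(\theta+h)-\Psi(\theta)-\langle\nabla\Psi(\theta),h\rangle$.

Since $\alpha'\le p$, the function $\Psi$ is an increasing concave function of $\sum_j\nu_j(\theta_j^+)^p$. So at any point $\vartheta$ with $\vartheta^+\ne0$, its second derivative in direction $h$ is at most
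$$\alpha'(p-1)\,|\vartheta^+|_p^{\alpha'-p}\sum_j\nu_j(\vartheta_j^+)^{p-2}h_j^2\le\alpha'(p-1)\,|\vartheta^+|_p^{\alpha'-2}\,b^2,$$
by Hölder's inequality.

If $b\le A/2$, then $|\vartheta^+|_p\in[A/2,3A/2]$ on the segment from $\theta$ to $\theta+h$, and Taylor's theorem applies. If $b>A/2$, then all three terms of $\mathcal R$ are $O(b^{\alpha'})$, because $|\langle\nabla\Psi(\theta),h\rangle|\le\alpha'A^{\alpha'-1}b$. In both cases,
$$\mathcal R\le O(p)\,(A+b)^{\alpha'-2}b^2.$$

For $\alpha'\le2$, this is at most $O(p)\,b^{\alpha'}$. For $\alpha'>2$, it is at most $O(p)(A^{\alpha'-2}b^2+b^{\alpha'})$. By Young's inequality, the latter is at most $A^{\alpha'}/m+O(p^\sigma m^{\sigma-1})\,b^{\alpha'}$. This proves (7).

**Clipping.** Let $\tilde g^k_j=0$ if the update of $j$ is skipped in round $k$, and $\tilde g^k_j=\hat g^k_j$ otherwise. Then
$$\hat g^k_j(c^k_j-c^\star_j)\le\tilde g^k_j(\tilde c^k_j-c^\star_j).\tag{8}$$
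This is an equality if $\tilde c^k_j\le U_j$. If $\tilde c^k_j>U_j$ and $\hat g^k_j\ge0$, it holds because $c^k_j\le\tilde c^k_j$. In the remaining case, the left side is $\hat g^k_j(U_j-c^\star_j)\le0$ and the right side is zero.

**Telescoping.** Let $\theta^k=-\eta\sum_{i\le k}\tilde g^i$. Apply (7) to each update, multiply by $(1+1/m)^{-k}$, and sum over $k$. Since $(1+1/m)^{-m}\ge1/e$, we get
$$\eta\sum_k\langle\tilde g^k,\tilde c^k-c^\star\rangle\le\langle\theta^m,c^\star\rangle-\frac{\Psi(\theta^m)}e+G\eta^{\alpha'}\sum_k|\hat g^k|_\infty^{\alpha'}.\tag{9}$$
We have $c^\star_j\le Ka\nu_j$ and $K^{1/p}\le e$. So Hölder's inequality gives, for every $\theta$,
$$\langle\theta,c^\star\rangle\le\Big(\sum_jc^\star_j(\theta_j^+)^p\Big)^{1/p}(C^\star)^{1-1/p}\le(Ka)^{1/p}(C^\star)^{1-1/p}\,|\theta^+|_p\le e\,(a+C^\star)\,|\theta^+|_p .$$
By Young's inequality, the first two terms on the right of (9) sum to at most $O((a+C^\star)^\alpha)$.

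Now divide (9) by $m\eta=H^\alpha/\delta$ and use (8). It remains to check that $G\eta^{\alpha'-1}=O(\delta)$. Since $\alpha(\alpha'-1)=\alpha'$,
$$G\eta^{\alpha'-1}=O\big(\delta\,p^\sigma\gamma^{-\alpha'}m^{\sigma-\alpha'}\big).$$
The choice of $m$ gives $m^{\alpha'-\sigma}\ge p^\sigma\gamma^{-\alpha'}$, both for $\alpha\ge2$ and for $\alpha<2$. ∎

### B.3 Proof of Theorem 4.3

We have $p=O(\delta^{-2})$ and $1/\gamma=O(N\delta^{-2})$. Also $N=O(\delta^{-2})$ for $\alpha\ge2$, and $N=O(\delta^{-\alpha'})$ otherwise. This gives the bounds on $m$.

An average of feasible speed functions is feasible. So Lemma 3.1 and (2) give feasibility and robustness $(2\alpha(N+1)K)^\alpha=e^{O(1/\delta^2)}$.

For the main bound, assume that $\mathrm{err}<\infty$, and let
$$F=\frac1m\sum_k\mathbb E\,\mathrm{cost}(s^k),\qquad F^\star=\mathbb E\,\mathrm{cost}(s^{c^\star})\le(1+6\delta)^\alpha\,\mathrm{ON}(\mathcal D).$$
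By convexity, the algorithm has expected cost at most $F$. By Lemma 3.1 and (2), $F$ is finite.

The vector $c^k(t)-c^\star(t)$ is a function of $(\xi_{\le t},\zeta_{<k})$. Given these variables, $\ell^k(t)$ and $\tilde\ell^k(t)$ have the same mean. So Lemma 4.1 gives
$$\frac{F-F^\star}\alpha\le\frac1m\sum_{k,t}\mathbb E\big\langle\hat g^k(t)-\Delta^k(t),\ c^k(t)-c^\star(t)\big\rangle.\tag{10}$$
The bounds below also show that all these expectations exist.

Whether $\tilde\ell^k(t)$ is a sample or a mean, $\mathbb E|\tilde\ell^k(t)|_\infty^{\alpha'}\le\mathbb E|\ell^k(t)|_\infty^{\alpha'}$. Moreover,
$$|\hat g^k(t)|_\infty\le|\tilde\ell^k(t)|_\infty+|\Delta^k(t)|_\infty+s^k(t)^{\alpha-1}.$$
By Lemma 4.1, it follows that $\frac1m\sum_{k,t}\mathbb E|\hat g^k(t)|_\infty^{\alpha'}=O(F+\mathrm{err})$. By (2) and Theorem 3.4, $\|a+C^\star\|\le2H\|y\|$. Hence, by Lemma 4.2, the $\hat g$ terms in (10) contribute at most
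$$O(\delta)\big(\mathrm{ON}(\mathcal D)+F+\mathrm{err}\big).$$

Because of the toll,
$$\sum_j|c^k_j(t)-c^\star_j(t)|\le\big(s^k(t)+s^{c^\star}(t)\big)/\gamma .$$
So, by Young's inequality, the $\Delta$ terms in (10) contribute at most
$$\delta(F+F^\star)+2\delta^{-\alpha'/\alpha}\gamma^{-\alpha'}\,\mathrm{err}.$$

Together these bounds give
$$(1-O(\delta))\,F\le(1+O(\delta))\,\mathrm{ON}(\mathcal D)+\mathrm{poly}(1/\delta)\cdot\mathrm{err}.$$
Taking $\delta$ to be a small enough constant multiple of $\varepsilon$ completes the proof. ∎

## C Missing Proofs from Section 5

### C.1 Proof of Theorem 5.2

The case $T=1$ is trivial, so let $T\ge2$. Let $\zeta_k$ be a table that assigns one independent simulated continuation to every history. Let $\hat\ell^k(t)$ be the label of $c^k$ at time $t$ on the continuation assigned to $\xi_{\le t}$. Then $\mathrm{err}=0$, and Theorem 4.3 applies.

As in [8, 16], we generate a table entry only when it is first needed and then store it. To compute $\theta^k$ at a history, we need one continuation and the values of $\theta^{k-1}$ at its $T$ prefixes, which include the history itself. These values determine $c^k$ on that day. Then $O(nT)$ further operations give the label and the update. The recursion has depth at most $m$ and branching $T$, and it is started in each of $T$ slots. ∎

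### C.2 Proof of Theorem 5.3

A job of work 1 with window $[0,2]$ always arrives. Under $\mathcal D_0$, nothing else arrives. Under $\mathcal D_1$, a job of work $W=1/(48\varepsilon)$ with window $[1,2]$ also arrives with probability $\varphi=2W^{1-\alpha}$. Let $x\in[0,1]$ be the work done in the first slot.

Under $\mathcal D_0$, the optimum is $x=1/2$, and any $x\ge3/4$ loses a constant factor. So for small $\varepsilon$, an algorithm that sees no large job in its sample must choose $x<3/4$ with probability at least $1/2$.

Under $\mathcal D_1$, the expected cost is at least
$$f(x)=x^\alpha+(1-\varphi)(1-x)^\alpha+\varphi(W+1-x)^\alpha .$$
On $[0,1]$ we have $f'\le\alpha-\alpha\varphi W^{\alpha-1}=-\alpha$. Thus $\mathrm{ON}(\mathcal D_1)=f(1)=1+2W\le3W$.

With at most $1/(2\varphi)$ days, the sample contains no large job with probability at least $1/2$. Then $x<3/4$ with probability at least $1/4$, so the expected excess cost is at least
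$$\alpha/16>3\varepsilon W\ge\varepsilon\,\mathrm{ON}(\mathcal D_1).$$
Hence more than $W^{\alpha-1}/4$ days are needed. ∎

### C.3 Proof of Theorem 5.4

**The information.** There are $k+2$ slots: stages $k,k-1,\dots,0$, followed by a final slot. Let $b_0,\dots,b_k$ be independent fair bits, and let $b_{k+1}=1$. The bit $b_i$ is revealed at the start of stage $i$ if $b_{i+1}=1$, and one slot later otherwise. Given any history, the unrevealed bits remain independent and fair.

**The jobs.** Let $v_0(0)=2$ and $v_0(1)=1$, and define
$$h_i=\frac{v_i(0)+v_i(1)}2,\qquad v_{i+1}(0)=h_i,\qquad v_{i+1}(1)=\frac{h_i+v_i(1)}2 .$$
Then $v_i(0)-v_i(1)=4^{-i}$ and $h_i\in[1,2]$. Give stage $i$ the price $h_i$, and give the final slot the price $2-b_0$. A slot with price $h$ receives a one-slot job of work $h^{1/(\alpha-1)}$. These jobs alone have expected cost $E_0=O(k)$.

One long job of work $w\le1$ spans all slots. Doing $x$ units of it in a slot with price $h$ adds between $\alpha hx$ and $\alpha hx+O(x^2)$ energy.

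**The optimal policy.** By induction on $i$, the value $v_i(b_i)$ is the least expected price of a unit of work left after stage $i$. Indeed, if $b_i$ is hidden in stage $i$, then running and waiting both have expected price $h_i$. If $b_i$ is revealed, the best choice has price $\min\{h_i,v_i(b_i)\}$. Since $b_k$ is revealed in the first slot,
$$\mathrm{ON}(\mathcal D)\le E_0+\alpha w\,(h_k-4^{-k-1})+O(w^2).$$

**Policies of depth $k$.** We claim that for $i<k$, the sequence $Z^i$ is a function of $b_0,\dots,b_i$. This holds for $i=0$, because only $b_0$ affects the jobs. Suppose it holds for $i$. Then $Z^{i+1}_t$ depends only on which of $b_0,\dots,b_i$ are revealed by time $t$, and on their values. Both are determined by $b_0,\dots,b_{i+1}$, which proves the claim.

None of $b_0,\dots,b_{k-1}$ is revealed in the first slot, so $Z^k_0$ is constant. A policy of depth $k$ therefore does a fixed amount of the long job in the first slot, at price $h_k$. The rest has expected price at least $(v_k(0)+v_k(1))/2=h_k$. So its expected cost is at least $E_0+\alpha wh_k$.

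Taking $w$ to be a small constant multiple of $4^{-k}$ gives a gap of $\Omega(16^{-k})$, while $\mathrm{ON}(\mathcal D)=O(k)$. ∎
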